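# A Short Proof of the Mas–Ruymgaart Bounds for Principal Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal Component Analysis (PCA) reduces the dimension of functional data by projecting them on the first $k$ eigenvectors of the sample covariance operator. Mas and Ruymgaart proved non-asymptotic bounds, explicit in $k$, for the mean square risk of this projector. We derive their theorem from one deterministic inequality and a computation of variances. The inequality holds for every sample and is proved by testing a single eigenvector of a product of two reflections. No contour integral, perturbation series or concentration inequality is used. The proof needs only fourth moments, allows dependent principal components, and gives slightly better rates.

*Index Terms* — Functional Principal Component Analysis, Covariance operator, Spectral projector, Relative perturbation bound.

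*AMS Classification*: primary 62H25; secondary 47A55.

## 1 Introduction

In functional data analysis the number of principal components retained usually grows with the sample size. One therefore needs to know how the error of the empirical principal subspace depends on its dimension.

Let $\mathbf H$ be a real separable Hilbert space and $X$ a centered random element of $\mathbf H$ with $\mathbb E\|X\|^2<\infty$. Let $X_1,\dots,X_{n+1}$ be independent copies of $X$. With $(u\otimes v)(t)=\langle u,t\rangle v$, set
$$\Sigma=\mathbb E(X\otimes X),\qquad \Sigma_n=\frac1n\sum_{i=1}^nX_i\otimes X_i .$$
We assume that $\Sigma$ has simple eigenvalues $\lambda_1>\lambda_2>\dots>0$, with unit eigenvectors $\varphi_j$. Their closed span contains $X$ almost surely, so we take it to be $\mathbf H$. The eigenelements of $\Sigma_n$ are $(\widehat\lambda_j,\widehat\varphi_j)$, in nonincreasing order, with ties resolved in any measurable way. Write $\pi_j=\varphi_j\otimes\varphi_j$ and $\mathbf P_k=\pi_1+\dots+\pi_k$, and define $\widehat\pi_j$ and $\widehat{\mathbf P}_k$ likewise.

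The inequalities of Davis and Kahan (1970) control $\widehat{\mathbf P}_k-\mathbf P_k$ by the norm of $\Sigma_n-\Sigma$ divided by the gap $\lambda_k-\lambda_{k+1}$, which may be exponentially small. The main theorem of Mas and Ruymgaart (2015, Theorem 5) shows that the risk is nevertheless at most of order $k^2/n$, up to logarithms, for both polynomial and exponential decay. Their key idea, which we keep, is to multiply $\Sigma_n-\Sigma$ on both sides by a square root of the resolvent. They then apply Bernstein's inequality in a Hilbert space, localize the empirical eigenvalues on a good event, and estimate resolvent integrals along two different contours.

Later work obtained sharper Hilbert–Schmidt bounds without contours. Reiß and Wahl (2020) use concentration inequalities for weighted covariance operators and for empirical eigenvalues. Jirak and Wahl (2020) combine an eigenvalue separation lemma, a blockwise contraction argument, a Fuk–Nagaev inequality and a union bound. The closest result to ours in form is Proposition 1 of Jirak and Wahl (2022), which builds on Wahl (2019) and holds for every sample. For $\mathbf P_k$, however, it carries a factor $\sqrt k$ and weights a whole block of the spectrum by the smallest gap, so that it loses at least a power of $k$.

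Our proof rests on the inequality
$$\|\widehat{\mathbf P}_k-\mathbf P_k\|_\infty\le\big\|\,|\Sigma-\mu I|^{-1/2}(\Sigma_n-\Sigma)|\Sigma-\mu I|^{-1/2}\big\|_\infty,\qquad \lambda_{k+1}<\mu<\lambda_k. \tag{1}$$
It has no smallness condition and no factor depending on $k$. We can therefore square it and take expectations, and what remains is a sum of variances of sample means.

The idea behind (1) comes from operator theory. Motovilov and Selin (2006, Theorem 1) and Grubišić, Kostrykin, Makarov and Veselić (2013, Theorem 3.1) bound the rotation of a spectral subspace under *off-diagonal* perturbations, measured against the same weight. They locate the spectrum of the product of the two associated reflections by means of the polar decomposition. Inequality (1) is a variant of their results for a general perturbation. In our finite rank setting one eigenvector replaces the polar decomposition. The contribution of this note is to show that this variant makes the rest of the machinery unnecessary.

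Section 2 fixes notation, Section 3 states the results, and Section 4 proves them.

## 2 Notation and elements of operator theory

We write $\|\cdot\|_\infty$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm, so that
$$\|T\|_\infty^2\le\|T\|_2^2=\sum_{p,q}\langle T\varphi_p,\varphi_q\rangle^2 .$$
Two orthogonal projectors satisfy $-I\le P-Q\le I$, hence $\|P-Q\|_\infty\le1$. We also use two textbook facts.

**Min-max principle.** Let $T$ be compact and positive, with eigenvalues $t_1\ge t_2\ge\dots$. If $\langle Tf,f\rangle\ge\mu\|f\|^2$ on a subspace of dimension $k$, then $t_k\ge\mu$. If $\langle Tf,f\rangle\le\mu\|f\|^2$ on a subspace of codimension $k$, then $t_{k+1}\le\mu$.

**Normal operators.** A normal operator of finite rank on a complex Hilbert space has an eigenvalue whose modulus equals its norm.

For $\mu>0$ outside the spectrum of $\Sigma$, the operator $|\Sigma-\mu I|$ multiplies $\varphi_j$ by $|\lambda_j-\mu|$ and has a bounded inverse. We denote the right-hand side of (1) by $w(\mu)$. Finally, with $\lambda_0=+\infty$, put
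$$\tau=\sum_j\lambda_j=\mathbb E\|X\|^2,\qquad \delta_j=\tfrac12\min(\lambda_j-\lambda_{j+1},\,\lambda_{j-1}-\lambda_j).$$

## 3 Main results

**Assumption on $X$.** The Karhunen–Loève coefficients $\eta_j=\langle X,\varphi_j\rangle/\sqrt{\lambda_j}$ satisfy
$$\sup_j\mathbb E\eta_j^4\le M. \tag{2}$$
By the Cauchy–Schwarz inequality, $\mathbb E\eta_p^2\eta_q^2\le M$ for all $p,q$. Mas and Ruymgaart assume that the $\eta_j$ are independent and that $\mathbb E|\eta_j|^{2\ell}\le\ell!\,b^{\ell-1}$ for all $\ell\geq1$. The case $\ell=2$ of their condition is (2) with $M=2b$.

**Assumptions on the spectrum.** For explicit rates we use their two models, in which $c,\alpha>0$:
$$\lambda_j=c\,j^{-1-\alpha}, \tag{3}$$
$$\lambda_j=c\,e^{-\alpha j}. \tag{4}$$

### 3.1 Cumulative eigenprojectors

As in their paper, the bounds are expressed through
$$\mathbf a_k=\sum_{j\ne k}\frac{\lambda_j}{|\lambda_j-\lambda_k|}+\frac{\lambda_k}{\delta_k}.$$
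Note that $\mathbf a_k\ge\lambda_k/\delta_k\ge2$.

**Theorem 1.** *Assume (2). Let $\mathbf u$ be any nonrandom vector or one of $X_1,\dots,X_{n+1}$. For all $n,k\ge1$,*
$$\mathbb E\|\widehat{\mathbf P}_k-\mathbf P_k\|_\infty^2\le4M\frac{\mathbf a_k^2}{n},\qquad \mathbb E\|(\widehat{\mathbf P}_k-\mathbf P_k)\mathbf u\|^2\le5M\frac{\mathbf a_k^2}{n}\,\mathbb E\|\mathbf u\|^2. \tag{5}$$
*For $n,k\ge2$, both bounds remain true when $\mathbf a_k^2$ is replaced by $C_\alpha k^2\log^2\min(k,n)$ under (3), or by $C_\alpha k^2$ under (4). Here $C_\alpha$ depends only on $\alpha$.*

This contains every assertion of their theorem, which we now restate.

**Corollary 2** (Mas and Ruymgaart (2015), Theorem 5). *Assume (2) with $M=2b$, and (3) or (4). Let $\mathbf u$ be one of $X_1,\dots,X_{n+1}$, or nonrandom with $\sup_j|\langle\mathbf u,\varphi_j\rangle|/\lambda_j<1$ or $\sup_j\langle\mathbf u,\varphi_j\rangle^2/\lambda_j<1$. Put $\kappa=(2b-1)\sum_j\lambda_j^2+\tau^2$. For all $n,k\ge2$,*
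$$\mathbb E\|(\widehat{\mathbf P}_k-\mathbf P_k)\mathbf u\|^2\le\kappa c_0\exp\Big(-c_1\frac n{\mathbf a_k^2}\Big)+c_3\frac{\mathbf a_k^2}{n}\log^2n\,\Big(\sum_{j=1}^k\sqrt{j\delta_j}\Big)^2. \tag{6}$$
*Moreover:*

*Case 1. Under (3) with $\alpha>1$, or under (4),*
$$\mathbb E\|(\widehat{\mathbf P}_k-\mathbf P_k)\mathbf u\|^2\le c_4\frac{k^2\log^2n}{n}.$$

*Case 2. Under (3) with $0<\alpha\le1$,*
$$\mathbb E\|(\widehat{\mathbf P}_k-\mathbf P_k)\mathbf u\|^2\le c_4'\frac{k^2\log^2k\,\log^2n}{n}.$$

*Case 3. Under (3),*
$$\mathbb E\|\widehat{\mathbf P}_k-\mathbf P_k\|_\infty^2\le c_4'\frac{k^2\log^2k\,\log^2n}{n}.$$

*The constants depend only on $b$, $c$ and $\alpha$, and one may take $c_0=0$.*

The first condition on a nonrandom $\mathbf u$ is the one in their statement, and the second is the one used in their proof.

**Remark 3.** As in the original proof, the constants depend on the parameters of the spectrum. This cannot be avoided: Section 4.2 shows that (6) fails with constants depending on $b$ alone.

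**Remark 4.** Theorem 1 also gives an operator norm bound under (4), which Mas and Ruymgaart left open in their Remark 6. We do not claim that the rates are optimal. With more than four moments and a relative gap condition, Jirak and Wahl (2020, Corollary 1) obtain smaller bounds in probability.

### 3.2 Single eigenprojectors and eigenvectors

The same two lemmas handle one component at a time.

**Proposition 5.** *Assume (2) and choose the sign of $\widehat\varphi_k$ so that $\langle\widehat\varphi_k,\varphi_k\rangle\ge0$. For all $n,k\ge1$,*
$$\tfrac12\,\mathbb E\|\widehat\varphi_k-\varphi_k\|^2\le\mathbb E\|\widehat\pi_k-\pi_k\|_\infty^2\le16M\frac{\mathbf a_k^2}{n}.$$
*Under (3) or (4), $\mathbf a_k^2$ may be replaced as in Theorem 1.*

This recovers Proposition 7 and Corollary 8 of Mas and Ruymgaart. Up to constants it also follows from Proposition 1 and Lemma 4 of Jirak and Wahl (2022), since the losses described in the Introduction do not occur for a single eigenvalue.

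## 4 Mathematical derivations

### 4.1 Proof of Theorem 1 and Corollary 2

The first lemma is inequality (1), the second bounds its right-hand side in mean square, and the third evaluates $\mathbf a_k$.

**Lemma 6.** *If $\lambda_{k+1}<\mu<\lambda_k$, then $\|\widehat{\mathbf P}_k-\mathbf P_k\|_\infty\le w(\mu)$.*

**Proof.** The left-hand side is at most $1$, so we may assume that $w=w(\mu)<1$. We work in the complexification of $\mathbf H$, with the inner product linear in its first argument. This changes neither norms nor eigenvalues. Set
$$A=\Sigma-\mu I,\qquad B=\Sigma_n-\mu I,\qquad J=2\mathbf P_k-I,\qquad \widehat J=2\widehat{\mathbf P}_k-I,$$
and $N(f)=\||A|^{1/2}f\|$. Then $JA=|A|$ and $N(Jf)=N(f)$. By the definition of $w$,
$$|\langle g,(B-A)f\rangle|\le w\,N(g)N(f)\qquad\text{for all }f,g. \tag{7}$$

The form $\langle f,Af\rangle$ equals $N(f)^2$ on the range of $\mathbf P_k$ and $-N(f)^2$ on its kernel. Since $w<1$, (7) shows that $\langle f,Bf\rangle$ is nonnegative on the range and nonpositive on the kernel. The min-max principle gives $\widehat\lambda_k\ge\mu\ge\widehat\lambda_{k+1}$, which means that $\widehat JB\ge0$.

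The operator $J\widehat J$ is unitary, so
$$J\widehat J-I=2J(\widehat{\mathbf P}_k-\mathbf P_k)$$
is normal and of finite rank. Hence there are $f\ne0$ and $z\in\mathbb C$ with
$$J\widehat Jf=zf,\qquad|z|=1,\qquad|z-1|=2\|\widehat{\mathbf P}_k-\mathbf P_k\|_\infty .$$
Normalize $f$ by $N(f)=1$ and put $\varepsilon=\langle Jf,(B-A)f\rangle$. By (7), $|\varepsilon|\le w$. Since $\widehat Jf=zJf$,
$$0\le\langle\widehat Jf,Bf\rangle=z\langle Jf,Bf\rangle=z(1+\varepsilon).$$
Thus $z(1+\varepsilon)=|1+\varepsilon|$, and
$$|z-1|=\big|\,|1+\varepsilon|-1-z\varepsilon\,\big|\le2|\varepsilon|\le2w.\qquad\blacksquare$$

The min-max step is standard in relative perturbation theory; see Veselić and Slapničar (1993) and Jirak and Wahl (2020, Proposition 1). The next two computations are also standard; compare Jirak and Wahl (2022, Lemma 4) and Cardot, Mas and Sarda (2007).

**Lemma 7.** *Under (2), if $\mu=\lambda_k\pm\delta_k$, then $\mathbb E\,w(\mu)^2\le4M\mathbf a_k^2/n$.*

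**Proof.** Put $r_j=\lambda_j/|\lambda_j-\mu|$. For $j\ne k$ we have $|\lambda_j-\lambda_k|\ge2\delta_k$, so $|\lambda_j-\mu|\ge|\lambda_j-\lambda_k|/2$. As $r_k=\lambda_k/\delta_k$, this gives $\sum_jr_j\le2\mathbf a_k$.

In the basis $(\varphi_j)$, the $(p,q)$ entry of the operator on the right of (1) is $\sqrt{r_pr_q}$ times the average of $n$ independent copies of $\eta_p\eta_q-\mathbb E\eta_p\eta_q$. Bounding the operator norm by the Hilbert–Schmidt norm,
$$\mathbb E\,w(\mu)^2\le\frac1n\sum_{p,q}r_pr_q\operatorname{Var}(\eta_p\eta_q)\le\frac Mn\Big(\sum_jr_j\Big)^2\le4M\frac{\mathbf a_k^2}{n}.\qquad\blacksquare$$

**Lemma 8.** *For $k\ge2$, we have $\mathbf a_k\le C_\alpha k\log k$ under (3) and $\mathbf a_k\le C_\alpha k$ under (4).*

**Proof.** Assume (3) and put $\gamma=1+\alpha$. For $1\le m<k$ we have $\lambda_k/\lambda_{k-m}\le1-m/k$. Also $(1+t)^\gamma-1\ge\max(t,t^\gamma)$ for $t\geq0$. Therefore
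$$\frac{\lambda_{k-m}}{\lambda_{k-m}-\lambda_k}\le\frac km\quad(1\le m<k),\qquad \frac{\lambda_{k+m}}{\lambda_k-\lambda_{k+m}}\le\min\Big\{\frac km,\Big(\frac km\Big)^\gamma\Big\}\quad(m\ge1).$$
The case $m=1$ gives $\lambda_k/\delta_k\le2(k+1)$. Summing,
$$\mathbf a_k\le2\sum_{m\le k}\frac km+\sum_{m>k}\Big(\frac km\Big)^\gamma+2(k+1)\le2k(1+\log k)+\frac k\alpha+2(k+1).$$

Under (4), $|\lambda_j-\lambda_k|\ge(1-e^{-\alpha})\max(\lambda_j,\lambda_k)$ for $j\ne k$. Hence
$$(1-e^{-\alpha})\,\mathbf a_k\le(k-1)+\sum_{m\ge1}e^{-\alpha m}+2.\qquad\blacksquare$$

**Proof of Theorem 1.** Let $\rho=\min\{1,w(\lambda_k-\delta_k)\}$. By Lemmas 6 and 7,
$$\|\widehat{\mathbf P}_k-\mathbf P_k\|_\infty\le\rho,\qquad\mathbb E\rho^2\le4M\mathbf a_k^2/n .$$
This proves the first bound in (5). It also proves the second when $\mathbf u$ is nonrandom or equal to $X_{n+1}$, because $\mathbf u$ is then independent of $\rho$.

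Now let $\mathbf u=X_i$ with $i\le n$. The average $S=\frac1n\sum_{l=1}^n\|X_l\|^2$ has mean $\tau$, and
$$\operatorname{Var}S\le\frac{\mathbb E\|X\|^4}{n}=\frac1n\sum_{p,q}\lambda_p\lambda_q\,\mathbb E\eta_p^2\eta_q^2\le\frac{M\tau^2}{n}.$$
Since $\rho$ is a symmetric function of the sample, $\mathbb E(\rho^2\|X_i\|^2)=\mathbb E(\rho^2S)$. Using $\rho\le1$, the Cauchy–Schwarz inequality and $\mathbf a_k\ge2$, we get
$$\mathbb E(\rho^2S)\le\tau\,\mathbb E\rho^2+\mathbb E\big(\rho\,|S-\tau|\big)\le\frac{M\tau}{n}\big(4\mathbf a_k^2+2\mathbf a_k\big)\le5M\tau\frac{\mathbf a_k^2}{n}.$$
This completes the proof of (5).

For $k\le n$ the explicit rates follow from Lemma 8. For $k>n$ they follow from $\|\widehat{\mathbf P}_k-\mathbf P_k\|_\infty^2\le1\le k^2/n$. $\blacksquare$

**Proof of Corollary 2.** Every admissible $\mathbf u$ satisfies $\mathbb E\|\mathbf u\|^2\le v$, where $v=\max(1,\lambda_1)\,\tau$. Since $\big(\sum_{j\le k}\sqrt{j\delta_j}\big)^2\ge\delta_1$ and $n\geq 2$, (5) implies (6) with
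$$c_3=\frac{10\,b\,v}{\delta_1\log^22}$$
and any $c_0\ge0$, $c_1>0$. Cases 1 to 3 follow from the explicit rates of Theorem 1, because
$$\log2\le\log\min(k,n)\le\log n\le\frac{\log k\,\log n}{\log2}.\qquad\blacksquare$$

### 4.2 Derivation of the complements

Nothing in this subsection is needed for Theorem 1 or Corollary 2.

**Proof of Proposition 5.** For $k=1$ the projector bound is contained in (5). For $k\ge2$, apply Lemma 6 at the ranks $k$ and $k-1$:
$$\|\widehat\pi_k-\pi_k\|_\infty\le\|\widehat{\mathbf P}_k-\mathbf P_k\|_\infty+\|\widehat{\mathbf P}_{k-1}-\mathbf P_{k-1}\|_\infty\le w(\lambda_k-\delta_k)+w(\lambda_k+\delta_k).$$
Lemma 7 then gives the bound $16M\mathbf a_k^2/n$. With $t=\langle\widehat\varphi_k,\varphi_k\rangle\in[0,1]$, we also have
$$\|\widehat\varphi_k-\varphi_k\|^2=2(1-t)\le2(1-t^2)=2\|(\widehat\pi_k-\pi_k)\varphi_k\|^2 .$$
The explicit rates follow as in Theorem 1. $\blacksquare$

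**Proof of Remark 3.** Let $X$ be Gaussian with eigenvalues (4). Take $c=\alpha^3$, $k=2$, $n=\lceil\alpha^{-3/2}\rceil$ and $\mathbf u=X_{n+1}$, and let $\alpha\to0$.

Exchanging the second and third coordinates of every observation gives a sample whose law is at Kullback–Leibler divergence $n(\cosh\alpha-1)\to0$ from the original law. By Pinsker's inequality, $\mathbb E\|\widehat{\mathbf P}_2\varphi_2\|^2-\mathbb E\|\widehat{\mathbf P}_2\varphi_3\|^2\to0$. The left-hand side of (6) is therefore
$$\sum_j\lambda_j\,\mathbb E\|(\widehat{\mathbf P}_2-\mathbf P_2)\varphi_j\|^2\ge\lambda_3\big(1-\mathbb E\|\widehat{\mathbf P}_2\varphi_2\|^2+\mathbb E\|\widehat{\mathbf P}_2\varphi_3\|^2\big)=c\,(1+o(1)).$$
On the other hand, $\kappa$, $\delta_1$ and $\delta_2$ are $O(c\alpha)$, and $\mathbf a_2=O(\alpha^{-1}\log(1/\alpha))$. With fixed constants, the right-hand side of (6) would be $O(c\,\alpha^{1/2}\log^4(1/\alpha))=o(c)$. $\blacksquare$

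**Remark 9.** The logarithm in Lemma 8 is necessary. Under (3), the inequality $1-t^\gamma\le\gamma(1-t)$ gives
$$\mathbf a_k\ge\sum_{m<k}\frac{k}{\gamma m}\ge\frac{k\log k}{\gamma}.$$
The estimate $\mathbf a_k=O(k)$ in Lemma 15 of Mas and Ruymgaart therefore needs an extra factor $\log k$ in the polynomial case. The rates in their theorem are nonetheless correct, as Corollary 2 shows, because (5) contains no factor $\log^2n$.
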